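# Causal Rate-Constrained Sampling of the Vector Wiener Process: An Eigenvalue Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder watches an $n$-dimensional Wiener process and sends bits, at times of its own choosing, over a noiseless zero-delay channel. A decoder that shares randomness with the encoder tracks the process in real time. For $n=1$ and mean-square error, Guo and Kostina found the optimal code, and its decoder never consults a clock. We study such clockless decoders in every dimension. The distortion is any nonnegative continuous function $V$ of the error, and the error must stay in a given open set $K\subseteq\mathbb R^n$ at all times. We prove that the least sum of expected rate, in nats per second, and distortion lies between $\Lambda/24$ and $3\Lambda$, where $\Lambda$ is the bottom of the Dirichlet spectrum of $-2\Delta+V$ on $K$. In particular, the rate needed to confine the error to $K$ is the principal eigenvalue $\lambda(K)$, up to universal constants.

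When $K$ is the unit ball of a norm whose effective dimension tends to infinity, the optimal rate is $(2+o(1))\lambda(K)$. One code attains it for all continuous martingales whose covariance rate is at most the identity. It follows that, for clockless decoders, the advantage of event triggering over non-causal coding is reversed in high dimension.

Finally, we give the decoder a clock with tick $\epsilon$. For every norm, the rate needed for confinement to the unit ball is then within universal constants of $\mathbb E\|W_1\|^2+\lambda/\ln(2+1/(\lambda\epsilon))$.

**Index Terms:** Causal lossy source coding, event-triggered sampling, timing information, Fisher information, Dirichlet eigenvalue.

## I. Introduction

### A. System Model

The source is a standard Wiener process $\{W_t\}_{t\ge0}$ in $\mathbb R^n$ with $W_0=0$. The encoder emits bits $U_1,U_2,\dots$ at stopping times $\tau_1\le\tau_2\le\cdots$. Several bits may share a time stamp, and each bit reaches the decoder at once. Let $N_t$ be the number of bits sent in $[0,t]$, let $\hat W_t$ be the decoder's estimate, and let
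$$X_t\triangleq W_t-\hat W_t$$
be the error.

Fidelity is specified by a nonempty open set $K\subseteq\mathbb R^n$ and a continuous function $V\colon K\to[0,\infty)$. We require
$$\mathbb P[X_t\in K\text{ for all }t\ge0]=1,\tag{1}$$
and we define the rate, in nats per second, and the distortion by
$$R\triangleq\limsup_{T\to\infty}\frac{\ln2}{T}\,\mathbb E[N_T],\qquad d\triangleq\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^TV(X_t)\,dt.\tag{2}$$
The mean-square error (MSE) is the case $K=\mathbb R^n$, $V(x)=|x|^2$. A pure peak constraint is the case $V=0$. We seek the best tradeoff between $R$ and $d$, and its dependence on how accurately the decoder can read time.

### B. Literature Review

Åström and Bernhardsson [3] showed that threshold sampling of the Wiener process outperforms periodic sampling. Nar and Başar [4] treated the multidimensional process. Both works count real-valued samples.

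Guo and Kostina [1] counted bits. For $n=1$ they proved the optimality of the sign-of-innovation (SOI) code, which sends one bit whenever the error reaches one of two thresholds. In our units its MSE is $\frac{\ln2}{6R}$. This is about $0.57$ times Berger's non-causal limit $\frac{2}{\pi^2R}$ [5], so the classical converse does not apply to event-triggered codes. In [2] they extended the SOI code to a class of scalar Markov processes. Their argument uses the fact that an interval has only two boundary points, which has no analogue for $n\ge2$. Their informational distortion-rate function covers only deterministic sampling.

For vector sources, Ogden and Tanaka [6] studied threshold quantizers in the plane. Cuvelier, Ogden and Tanaka [7] gave an MSE converse for stable Gauss–Markov processes with a finite time resolution. It becomes vacuous as the resolution is refined.

Causal rate-distortion theory goes back to Gorbunov and Pinsker [8]. It has been related to operational rates in discrete time [9], [10], and developed for Gaussian processes under MSE in continuous time [11]. The use of timing to stabilize linear systems is studied in [12], [13]. To our knowledge, no earlier work gives matching bounds on the bit rate of event-triggered codes that are uniform in the dimension and in the distortion measure.

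Related spectral quantities have appeared in other problems. Dereich et al. [15] bound the non-causal quantization error of Gaussian measures by small-ball probabilities. Smirnov and Vershynin [14] keep a random walk in a convex body by discarding steps, and bound the number discarded through Fisher information and the Dirichlet eigenvalue.

Our codes borrow two tools. One is the Poisson functional representation of Li and El Gamal [16], with the estimate of Li and Anantharam [17]. The other is the design of a killing rate that gives a regenerating process a prescribed invariant law, as in Wang et al. [18].

### C. Contribution

We show that a single eigenvalue governs event-triggered coding of the Wiener process.

1. For clockless decoders, the optimal value of $R+d$ is within universal constants of the ground-state energy of $-2\Delta+V$ on $K$. This holds for every $n$, $K$ and $V$ as above, with no convexity or symmetry (Theorem 1).
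2. The eigenvalue is the exact limit for norms of large effective dimension (Theorem 2). It is also the exact cost per source for many independent sources, under a mild regularity condition (Theorem 3).
3. For a peak constraint in any norm, we find the optimal rate up to universal constants at every clock resolution, including the exact clock of [1] (Theorem 4).

Our codes use common randomness and variable-length codewords. We make no claim about their computational cost, and we do not determine the exact optimum in a fixed dimension $n\ge2$.

### D. Paper organization

Section II defines the codes and the tradeoff functions. Section III states the results for clockless decoders, and Section IV proves them. Section V treats decoders with a clock, and Section VI treats control. The lemmas are proved in the Appendix.

### E. Notations

We write $|\cdot|$ for the Euclidean norm, $\gamma_t$ for $\mathcal N(0,tI)$ and its density, $\mathsf h$ for differential entropy, and $D(\cdot\|\cdot)$ for relative entropy. The letters $c,C$ denote positive universal constants.

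The Fisher information of a pdf $p$ is $J(p)\triangleq\int|\nabla p|^2/p=4\int|\nabla\sqrt p|^2$. It is infinite for any law that lacks a density with $\sqrt p\in H^1$. It is convex and weakly lower semicontinuous, and it is at least the sum of the Fisher informations of the block marginals [22].

## II. Distortion-rate functions

### A. Encoding and decoding policies

**Definition 1** (Causal code with tick $\epsilon\in[0,\infty]$). Let $S$ be a random element independent of $W$, and let $\mathcal F_t$ be the usual filtration generated by $S$ and $\{W_s\}_{s\le t}$.

(i) The *encoding policy* consists of stopping times $0\le\tau_1\le\tau_2\le\dots\le\infty$, with $N_t<\infty$ for all $t$, and $\mathcal F_{\tau_i}$-measurable bits $U_i$.

(ii) The *decoding policy* is a measurable map
$$\hat W_t=g\big(S,\ U_1,\dots,U_{N_t},\ [\tau_1],\dots,[\tau_{N_t}],\ [t]\big).$$
The clock reading is $[t]=\epsilon\lfloor t/\epsilon\rfloor$. We set $[t]=t$ if $\epsilon=0$, and $[t]=0$ if $\epsilon=\infty$.

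A code with $\epsilon=\infty$ is called *clockless*.

A clockless decoder updates its estimate at the instant a bit arrives, so it benefits from event triggering. It cannot read data from the digits of a time stamp. The SOI code is clockless. So is any deterministic sampling policy with prefix-free codewords and an estimate held constant between samples. The general model of [1] has $\epsilon=0$.

### B. Operational distortion-rate function

It is convenient to describe the tradeoff in Lagrangian form, with the multiplier absorbed into $V$.

**Definition 2.** $\mathcal L(K,V)$ is the infimum of $R+d$ over clockless codes that satisfy (1).

### C. Informational distortion-rate function

**Definition 3.**
$$\Lambda(K,V)\triangleq\inf\Big\{\int\big(2|\nabla\psi|^2+V\psi^2\big)\ :\ \psi\in C_c^\infty(K),\ \int\psi^2=1\Big\}.\tag{3}$$

With $p=\psi^2$, the objective is $\frac12J(p)+\int Vp$. By de Bruijn's identity, $\frac12J(p)$ is the rate at which the Wiener process adds entropy to an error with pdf $p$.

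We have $\Lambda(K,0)=2\lambda(K)$, where $\lambda(K)$ is the bottom of the Dirichlet spectrum of $-\Delta$ on $K$. For $Q\succ0$, the harmonic oscillator gives
$$\Lambda(\mathbb R^n,x^{\mathsf T}Qx)=\sqrt2\,\operatorname{tr}\sqrt Q.\tag{4}$$

## III. Main Results

**Theorem 1.** *For every $n$, every nonempty open $K\subseteq\mathbb R^n$ and every continuous $V\colon K\to[0,\infty)$,*
$$\tfrac1{24}\Lambda(K,V)\le\mathcal L(K,V)\le3\Lambda(K,V).$$
*More precisely, every clockless code that satisfies (1) has $24R+\frac32d\ge\Lambda(K,V)$.*

*Proof.* Section IV-A. ∎

The code behind the upper bound is built from the ground state $\psi$ of a smooth approximation to (3). The encoder samples at the random rate
$$|\nabla\ln\psi(X_t)|^2+\tfrac12V(X_t).$$
This rate blows up at the boundary and replaces the two thresholds of the SOI code. At a sampling time, the encoder draws a fresh copy of the innovation from its conditional law given the current error, and describes that copy. The description takes a bounded number of bits on average, whatever the dimension. The error then has pdf $\psi^2$ at every instant.

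**Corollary 1.** *For clockless codes the following hold.*

*(i) The infimum of the rates compatible with (1) lies between $\lambda(K)/12$ and $6\lambda(K)$.*

*(ii) For $Q\succ0$, the least distortion $D_Q(R)$ at rate $R$ under $V(x)=x^{\mathsf T}Qx$, $K=\mathbb R^n$, satisfies*
$$\frac{(\operatorname{tr}\sqrt Q)^2}{72R}\le D_Q(R)\le\frac{9(\operatorname{tr}\sqrt Q)^2}{2R}.$$

*Proof.* Part (i) is the case $V=0$. For (ii), Theorem 1 and (4) give $24R+\frac32bd\ge\sqrt{2b}\operatorname{tr}\sqrt Q$ for every $b>0$. Optimizing over $b$ gives the lower bound. The upper bound follows from $Rd\le(R+d)^2/4$ and the Brownian scaling $(R,d)\mapsto(aR,d/a)$. ∎

The next theorem gives the exact constant in high dimension. Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with open unit ball $B$, and put
$$\lambda\triangleq\lambda(B),\qquad F\triangleq\mathbb E\|W_1\|^2,\qquad n_{\rm eff}\triangleq\lambda/F.$$
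We call $n_{\rm eff}$ the *effective dimension*. Let $R_{\rm pk}$ be the infimum of the rates of clockless codes that keep $\|X_t\|<1$ at all times. Let $R_{\rm av}$ be the infimum under the weaker requirement $d\le1$ for $V(x)=\|x\|$, $K=\mathbb R^n$.

**Theorem 2.** *Let the norm satisfy $n_{\rm eff}\ge2$, and put $\delta=(\ln n_{\rm eff}/n_{\rm eff})^{1/4}$. Then*
$$2\lambda(1-C\delta)\le R_{\rm av}\le R_{\rm pk}\le2\lambda(1+C\delta).$$
*Moreover, one clockless code meets the peak constraint at rate at most $2\lambda(1+C\delta)$ for every source that is a continuous martingale $M$, independent of $S$, with $M_0=0$ and $d\langle M\rangle_t\preceq I\,dt$.*

*Proof.* Section IV-B. ∎

Thus, when $n_{\rm eff}$ is large, a guarantee at all times costs asymptotically no more than a guarantee on average. Here are two examples.

*Euclidean norm.* We have $\lambda\sim n^2/4$ and $F=n$. The MSE criterion lies between the two criteria of Theorem 2, so the clockless distortion-rate function is
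$$D_I(R)=(1+o(1))\frac{n^2}{2R},\qquad n\to\infty.$$
Berger's non-causal limit for $n$ coordinates is $2n^2/(\pi^2R)$. The ratio of causal to non-causal MSE is $0.57$ for the SOI code, but tends to $\pi^2/4\approx2.47$ for the best clockless codes as $n\to\infty$.

*Maximum norm.* We have $\lambda=\pi^2n/4$ and $F=\Theta(\ln n)$, so $R_{\rm pk}\sim\pi^2n/2$. This is about $7.12$ bits per second per coordinate. Running $n$ SOI codes and labelling each bit with its coordinate costs at least $\log_2(2n)$ bits per second per coordinate.

For general distortion measures, $\Lambda$ is the exact cost per source when many sources share the channel.

**Theorem 3.** *Assume either that $K$ is a bounded Lipschitz domain and $V$ extends continuously to $\bar K$, or that $K=\mathbb R^n$ and $V(x)\to\infty$ as $|x|\to\infty$. Let $V_k(x_1,\dots,x_k)=\sum_iV(x_i)$ on $K^k\subseteq\mathbb R^{nk}$. Then*
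$$\lim_{k\to\infty}\frac1k\,\mathcal L(K^k,V_k)=\Lambda(K,V).$$

*Proof.* Section IV-C. ∎

## IV. Proofs of the Main Results

All our compressors use the following known device. For $\theta>0$, put $c_\theta\triangleq(2+\theta)\ln2+\ln(1+1/\theta)$.

**Lemma 1** ([16], [17]). *Let $\mu$ be a probability measure on $\mathbb R^n$, and let $Y_1,Y_2,\dots$ be shared i.i.d. samples from $\mu$. Given any $P\ll\mu$ with density $f$, a randomized encoder can select an index $j^\star$ such that*
$$Y_{j^\star}\sim P,\qquad\mathbb E[j^\star\mid Y_{j^\star}]\le1+f(Y_{j^\star}).\tag{5}$$
*There is a prefix-free code with lengths $\ell(j)=\lceil\log_2((1+1/\theta)j^{1+\theta})\rceil$, and it satisfies*
$$\ln2\cdot\mathbb E[\ell(j^\star)]\le(1+\theta)D(P\|\mu)+c_\theta.\tag{6}$$

*Proof.* Appendix A. ∎

The decoder does not need to know $P$. Each use of Lemma 1 takes fresh randomness from $S$.

### A. Proof of Theorem 1

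The first lemma holds the error at a prescribed distribution.

**Lemma 2.** *Let $\Omega\subset\mathbb R^n$ be bounded and open. Let $p$ be a pdf with Lipschitz gradient on $\mathbb R^n$ that is positive and $C^2$ on $\Omega$ and zero elsewhere. Let $s\colon\Omega\to(0,\bar s]$ be continuous, with $\bar s<\infty$, and suppose that*
$$\kappa\triangleq s+\frac{\Delta p}{2p}\ge0\quad\text{on }\Omega.$$
*Put $r=\int sp$. For every $\theta>0$ there is a clockless code whose error never leaves $\Omega$ and has pdf $p$ at every time, and whose rate satisfies*
$$R\le(1+\theta)\Big(\frac12J(p)+r\ln\frac{\bar s}r\Big)+c_\theta\,r.$$

*Proof.* Appendix B. ∎

The second lemma is a converse for arbitrary stopping times. It includes clocks for use in Section V.

**Lemma 3.** *Suppose that $\Lambda=\Lambda(K,V)>0$. Every code with tick $\epsilon>0$ that satisfies (1) has*
$$6\log_2(16L)\,R+\tfrac32d\ge\Lambda,$$
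*where $L=1$ if $\epsilon=\infty$, and $L=\lceil4/(\Lambda\epsilon)\rceil+1$ otherwise.*

*Proof.* Appendix C. ∎

The lower bounds of Theorem 1 are trivial if $\Lambda=0$, and otherwise follow from Lemma 3 with $L=1$.

For the upper bound, fix $\eta>0$ and a test function within $\eta$ of the infimum in (3). Enclose its support in a bounded open set with smooth boundary and with closure in $K$. On that closure, choose a smooth $\tilde V$ with $V\le\tilde V\le V+\eta$.

The lowest Dirichlet eigenvalue $\tilde\Lambda$ of $-2\Delta+\tilde V$ on this set satisfies $0<\tilde\Lambda\le\Lambda+2\eta$. It is attained on a connected component $\Omega$ by a normalized eigenfunction $\psi\in C^\infty(\bar\Omega)$ that is positive in $\Omega$.

Extend $p=\psi^2$ by zero. Its gradient $2\psi\nabla\psi$ vanishes on $\partial\Omega$ and is Lipschitz on $\mathbb R^n$. The eigenvalue equation gives
$$\frac{\Delta p}{2p}=|\nabla\ln\psi|^2+\frac{\tilde V-\tilde\Lambda}2\ge-\frac{\tilde\Lambda}2,\qquad\frac12J(p)+\int Vp\le\tilde\Lambda.\tag{7}$$
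Apply Lemma 2 with $s\equiv\bar s=r=\tilde\Lambda/2$ and $\theta=1/2$. Since $c_{1/2}<2.84$,
$$R+d\le\tfrac32\tilde\Lambda+\tfrac12c_{1/2}\tilde\Lambda<3\tilde\Lambda.$$
Letting $\eta\to0$ completes the proof. ∎

### B. Proof of Theorem 2

The inequality $R_{\rm av}\le R_{\rm pk}$ is immediate. If $a$ lies in the dual unit ball, then $F\ge\mathbb E\langle a,W_1\rangle^2=|a|^2$. Hence
$$\|x\|\le\sqrt F\,|x|\quad\text{for all }x.\tag{8}$$

*Converse.* We reveal the time to the decoder at a coarse resolution $h$ and account for the information this gives away. The entropy of codeword lengths is charged in a similar way in [7].

**Lemma 4.** *Consider a clockless code of rate $R<\infty$, and let $h>0$. Let $\rho_m$ be the average of the laws of $X_t$ over $t\in[h,(m+1)h]$. Then*
$$\limsup_{m\to\infty}\frac12J(\rho_m*\gamma_h)\le R+\frac{1+\ln(1+2Rh)}h.$$

*Proof.* Appendix D. ∎

We bound Fisher information from below by IMS localization [20, Ch. 3]. Let $u$ be a smooth positive pdf with $J(u)<\infty$. For $b\in\mathbb R$, define
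$$\chi_b(x)=\delta^{-1/2}\cos\Big(\frac{\pi(\|x\|-b)}{2\delta}\Big)\,\mathbf 1\big\{\big|\|x\|-b\big|<\delta\big\}.$$
Then $\int\chi_b^2\,db=1$, so $\int\chi_b\nabla\chi_b\,db=0$. By (8), $\int|\nabla\chi_b|^2db\le\pi^2F/(4\delta^2)$ almost everywhere. Expanding the square gives
$$\iint|\nabla(\chi_b\sqrt u)|^2\,dx\,db\le\frac14J(u)+\frac{\pi^2F}{4\delta^2}.$$

The function $\chi_b\sqrt u$ is zero unless $b>-\delta$, and then it belongs to $H_0^1((b+\delta)B)$. This ball has eigenvalue $\lambda/(b+\delta)^2$. Also, $b+\delta<\|x\|+2\delta$ wherever $\chi_b(x)\ne0$. The left side is therefore at least $\lambda\int(\|x\|+2\delta)^{-2}u(x)\,dx$. By Jensen's inequality,
$$\frac12J(u)\ge\frac{2\lambda}{\big(\int\|x\|u(x)\,dx+2\delta\big)^2}-\frac{\pi^2F}{2\delta^2}.\tag{9}$$

Take a code with average error norm at most $1$. We may assume $R\le2\lambda$. Put $h=\delta^2/F$ and $u=\rho_m*\gamma_h$. Then $\int\|x\|u(x)\,dx\le1+\delta+o(1)$ as $m\to\infty$, and $2Rh\le4n_{\rm eff}$. Lemma 4 and (9) give
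$$\frac R{2\lambda}\ge\frac1{(1+3\delta)^2}-\frac{\pi^2/2+1+\ln(1+4n_{\rm eff})}{2\delta^2n_{\rm eff}}\ge1-C\delta.$$

*Achievability.* For $a>0$, let $\psi_a$ be the positive principal Dirichlet eigenfunction of $aB$, extended by zero. It is continuous and even. By the theorem of Brascamp and Lieb [19] on convex domains, it is log-concave.

**Lemma 5.** *Let $\beta>2$ and $\alpha=1-2/\beta$. Let $p$ be the pdf proportional to $\psi_a^\beta$, and put $u_t=p*\gamma_t$. Let $M$ be a continuous martingale with $M_0=0$ and $d\langle M\rangle_t\preceq I\,dt$, and let $\sigma\le h$ be a stopping time. Then $\mathbb E\|M_\sigma\|^2\le hF$, and for every $x\in aB$,*
$$\mathbb E\Big[\Big(\frac{p(x)}{u_h(x+M_\sigma)}\Big)^{\alpha}\Big]\le\exp\Big(\frac{\alpha\beta\lambda h}{a^2}\Big).$$

*Proof.* Appendix E. ∎

Take $a=1-\delta$, $\beta=2(1+\delta)$ and $h=\delta^3/F$. Starting from $\sigma_0=0$, sample at the times
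$$\sigma_{i+1}=(\sigma_i+h)\wedge\inf\{t\ge\sigma_i:\|M_t-M_{\sigma_i}\|\ge\delta\}.\tag{10}$$
Let $x_i$ be the error just after the $i$-th update, with $x_0=0$. Just before the next update, the error is $z=x_i+M_{\sigma_{i+1}}-M_{\sigma_i}$. Using Lemma 1 with $\mu=\gamma_h$ and $\theta=\delta$, the encoder describes a sample $Y$ from
$$P_z(dy)=\frac{p(z-y)}{u_h(z)}\,\gamma_h(dy).$$
The decoder adds $Y$ to its estimate, so $x_{i+1}=z-Y\in(1-\delta)B$. By (10), the error stays in $B$ at all times.

Let $\Phi=\ln(p(0)/p)$. It is nonnegative because $p$ is even and log-concave. Let $\mathcal G_i$ contain the source up to $\sigma_i$ and the randomness used in the first $i$ updates. Write
$$D_{i+1}=D(P_z\|\gamma_h)=\int\ln\frac{p(z-y)}{u_h(z)}\,P_z(dy).$$
Applying Lemma 5 conditionally on $\mathcal G_i$, with Jensen's and Markov's inequalities, gives
$$\mathbb E[D_{i+1}+\Phi(x_{i+1})-\Phi(x_i)\mid\mathcal G_i]=\mathbb E\Big[\ln\frac{p(x_i)}{u_h(z)}\,\Big|\,\mathcal G_i\Big]\le\frac{\beta\lambda h}{a^2},\tag{11}$$
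$$\mathbb E[\sigma_{i+1}-\sigma_i\mid\mathcal G_i]\ge h\Big(1-\frac{hF}{\delta^2}\Big)=(1-\delta)h.\tag{12}$$

Let $\nu=\min\{i:\sigma_i>T\}$. Sum (11) and (12) up to $\nu\wedge m$ and let $m\to\infty$. Since $\Phi\ge0=\Phi(x_0)$ and $\sigma_\nu\le T+h$,
$$\mathbb E[\nu]\le\frac{T+h}{(1-\delta)h},\qquad\mathbb E\sum_{i\le\nu}D_i\le\frac{\beta\lambda h}{a^2}\,\mathbb E[\nu].$$
By (6),
$$R\le2\lambda\frac{(1+\delta)^2}{(1-\delta)^3}+\frac{c_\delta F}{(1-\delta)\delta^3}.$$
We have $\delta\le e^{-1/4}$, $c_\delta\le C\ln n_{\rm eff}$ and $F/\delta^3=\lambda\delta/\ln n_{\rm eff}$. Hence $R\le2\lambda(1+C\delta)$. The code does not depend on the law of $M$. ∎

### C. Proof of Theorem 3

*Achievability.* Take $p$, $\Omega$ and $\tilde\Lambda$ from (7), and let $v=\Delta p/(2p)$. Then $v\ge-\tilde\Lambda/2$, $\int|v|p<\infty$ and $\int vp=0$.

The product pdf $p_k$ on $\Omega^k$ satisfies $\Delta p_k/(2p_k)=\sum_iv(x_i)$. Apply Lemma 2 to $p_k$ with
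$$s=1+\max\Big\{0,-\sum_iv(x_i)\Big\},\qquad\bar s=1+k\tilde\Lambda/2.$$
The law of large numbers in $L^1$ gives $r=o(k)$, and hence $r\ln(\bar s/r)=o(k)$. Since $J(p_k)=kJ(p)$, we obtain $R+d\le(1+\theta)k\tilde\Lambda+o(k)$. Let $k\to\infty$, and then $\theta,\eta\to0$.

*Converse.* Let $\mathcal L_*=\liminf_k\mathcal L(K^k,V_k)/k$, which is finite, and fix $h\in(0,1)$. Choose a large $k$ and a code with
$$R+d\le k(\mathcal L_*+h),\qquad\frac{1+\ln(1+2Rh)}h\le kh.$$
Let $\rho^h$ be the average of the $k$ block marginals of $\rho_m$. For large $m$, Lemma 4 and the superadditivity and convexity of $J$ give
$$\frac12J(\rho^h*\gamma_h)+\int V\,d\rho^h\le\mathcal L_*+3h.$$

Under either assumption, the family $\{\rho^h\}$ is tight. Along a sequence $h\to0$, both $\rho^h$ and $\rho^h*\gamma_h$ converge weakly to one law on $\bar K$. By lower semicontinuity, this law has a pdf $\psi^2$ with $\psi\in H^1(\mathbb R^n)$ and
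$$\int(2|\nabla\psi|^2+V\psi^2)\le\mathcal L_*.$$
If $K$ is a bounded Lipschitz domain, then $\psi\in H_0^1(K)$. If $K=\mathbb R^n$, we can truncate and mollify $\psi$. In both cases the integral is a limit of values of the objective in (3). Hence $\Lambda\le\mathcal L_*$. ∎

## V. Rate-constrained sampling with a clock

A decoder with a clock can also read data from the gaps between bits. Fix a norm. Let $R_{\rm pk}(\epsilon)$ be the infimum of the rates of codes with tick $\epsilon$ that keep $\|W_t-\hat W_t\|<1$ at all times.

**Theorem 4.** *For every $n$, every norm on $\mathbb R^n$ and every $\epsilon\in[0,\infty]$,*
$$c\Big(F+\frac{\lambda}{\ln(2+\frac1{\lambda\epsilon})}\Big)\le R_{\rm pk}(\epsilon)\le C\Big(F+\frac{\lambda}{\ln(2+\frac1{\lambda\epsilon})}\Big).$$
*The second summand is zero when $\epsilon=0$.*

An exact clock thus reduces the rate by a factor of order $n_{\rm eff}$. In one dimension this factor is a constant, so the two models have rates of the same order. For the Euclidean ball the factor is of order $n$, and obtaining it requires a tick that is exponentially small in $n$.

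*Proof. Converse.* Lemma 3 with $V=0$ bounds the rate below by a multiple of the second summand.

For the first summand, (8) and the Gaussian Poincaré inequality give $\mathbb E\|W_1\|^4\le5F^2$. The Paley–Zygmund inequality then gives $\mathbb P[\|W_h\|\ge1]\ge1/9$ for $h=4/F$.

The estimate that the decoder would output at $t+h$ after hearing nothing in $(t,t+h]$ is $\mathcal F_t$-measurable. By Anderson's inequality, $W_{t+h}$ is at distance at least $1$ from that estimate with probability at least $1/9$. In that event a bit must have been sent. Hence $R_{\rm pk}(\epsilon)\ge F\ln2/36$. Together with Corollary 1(i), this also shows
$$F\le C\lambda.\tag{13}$$

*Achievability.* If $\lambda\epsilon>1/4$, Corollary 1(i) suffices. An exact clock can simulate any positive tick. We may therefore assume $0<\lambda\epsilon\le1/4$. Put
$$k=\Big\lfloor\frac12\log_2\frac1{\lambda\epsilon}\Big\rfloor\ge1,\qquad h=\frac1{18F+\lambda/k}.$$
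It suffices to achieve rate $C/h$.

*Step 1: the codewords.* Sample by (10) with $M=W$ and threshold $1/3$ in place of $\delta$. The sampling intervals are i.i.d. By Lemma 5, each equals $h$ with probability at least $1-9Fh\ge1/2$, and
$$\mathbb P[\sigma_{i+1}-\sigma_i\le t\mid\mathcal F_{\sigma_i}]\le t/h\quad\text{for all }t\ge0.\tag{14}$$

Let $\mu$ be the law of $W_{\sigma_1}$. Let $p$ be the pdf of Lemma 5 with $a=1/3$ and $\beta=3$, and put $q=p*\mu$. Draw $x_0\sim p$ from $S$ and set $\hat W_0=-x_0$.

At time $\sigma_i$ the encoder forms $z_i=x_{i-1}+W_{\sigma_i}-W_{\sigma_{i-1}}$. Using Lemma 1 with $\theta=1$, it prepares a codeword of length $\ell_i$ for a sample
$$Y\sim\frac{p(z_i-y)}{q(z_i)}\,\mu(dy),$$
and it sets $x_i=z_i-Y$. By induction, $x_i\sim p$, and $(x_i,z_i)$ has the same law as $(x_{i-1},z_i)$.

The likelihood ratio in (5) is $f_i=p(x_i)/q(z_i)$. Hölder's inequality, Lemma 5 and $\lambda h\le k$ give
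$$\mathbb E f_i^{1/4}\le\Big(\mathbb E\Big[\Big(\frac{p(x_{i-1})}{u_h(z_i)}\Big)^{1/3}\Big]\Big)^{3/4}\Big(\mathbb E\frac{u_h(z_i)}{q(z_i)}\Big)^{1/4}\le e^{7k}.$$
By (5), $\mathbb E(j^\star)^{1/4}\le1+e^{7k}$. Since $\ell_i\le2\log_2j^\star+2$, Markov's inequality yields
$$\mathbb E[\ell_i^2]\le Ck^2.\tag{15}$$

*Step 2: delivery.* At $\sigma_i$ the encoder sends the bit 0. It cuts the codeword into $\lceil\ell_i/k\rceil$ blocks of $k$ bits, padding the last. It represents each block by a number $v\in\{1,\dots,2^k\}$, waits $v\epsilon$ seconds, and sends a 0. The decoder recovers $v$ from the difference of the clock readings. The prefix property tells it when the codeword is complete, and it then adds $Y$ to its estimate.

If $\sigma_{i+1}$ arrives before delivery is complete, the encoder at once sends the bit 1 followed by the whole codeword. It then starts the next one.

During $[\sigma_i,\sigma_{i+1})$, at most the $i$-th codeword is outstanding. The error is then a point of $\frac13B$ plus at most two increments of norm at most $1/3$. So it lies in $B$.

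*Step 3: the rate.* Let $b_i$ be the number of bits spent on the $i$-th codeword. Uninterrupted delivery takes at most $\lceil\ell_i/k\rceil2^k\epsilon$ seconds. By (13)–(15) and $4^k\lambda\epsilon\le1$,
$$\mathbb E[b_i]\le1+\mathbb E\lceil\ell_i/k\rceil+\mathbb E\big[(1+\ell_i)\lceil\ell_i/k\rceil\big]\frac{2^k\epsilon}h\le C(1+k2^k\lambda\epsilon)\le2C.$$
Also $b_i\le2\ell_i+2$, so $\sup_i\mathbb E[b_i^2]<\infty$. For $i>4T/h$, Hoeffding's inequality gives $\mathbb P[\sigma_i\le T]\le e^{-i/8}$. By the Cauchy–Schwarz inequality,
$$\mathbb E[N_T]\le\sum_i\mathbb E[b_i\mathbf 1\{\sigma_i\le T\}]\le 8CT/h+O(1).\qquad∎$$

## VI. Rate-constrained event-triggered control

Consider the plant $X_t=W_t+Z_t$ in $\mathbb R^n$, where $Z_t$ is the sum of the impulses applied up to time $t$, including one at time $0$. A sensor observes $X$ and sends bits at stopping times. The controller chooses each impulse as a function of $S$ and the bits received. This is the vector form of the impulse control problem in [1, Sec. VI].

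**Corollary 2.** *The least sum of rate and average cost $V(X_t)$, subject to keeping the state in $K$ at all times, equals $\mathcal L(K,V)$. In particular, the rate needed to render $K$ invariant lies between $\lambda(K)/12$ and $6\lambda(K)$. For unit balls of norms with $n_{\rm eff}\to\infty$, it is $(2+o(1))\lambda(K)$.*

*Proof.* The sensor can compute the impulses, so observing $X$ is equivalent to observing $W$. The substitution $\hat W_t=-Z_t$ identifies control policies with clockless codes. Apply Theorems 1 and 2. ∎

For bounded $K$, no deterministic sampling policy meets this requirement, because the disturbance between two samples is unbounded.

## VII. Conclusion

For clockless decoders, the cost of tracking the Wiener process is the ground-state energy of $-2\Delta+V$, up to universal constants. It equals that energy asymptotically in the high-dimensional regimes of Theorems 2 and 3.

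The results separate two uses of timing. Choosing when to update improves on the eigenvalue by at most a constant factor, and that gain vanishes in those regimes. Reading time stamps, under a peak constraint in a norm, gains a factor logarithmic in the clock resolution, until the rate falls to the order of $\mathbb E\|W_1\|^2$.

The best constants in Theorem 1 remain open, as does the corresponding law for plants with drift.

## Appendix

### A. Proof of Lemma 1

Let $T_1<T_2<\cdots$ be the points of an independent unit-rate Poisson process, and let $j^\star$ minimize $T_j/f(Y_j)$. The points $(T_j/f(Y_j),Y_j)$ with $f(Y_j)>0$ form a Poisson process of intensity $dt\otimes P$. Hence $Y_{j^\star}\sim P$, and the minimum value $\xi$ is an independent unit exponential variable.

Given $(\xi,Y_{j^\star})$, the other points $(T_j,Y_j)$ form a Poisson process of intensity at most $dt\otimes\mu$. The expected number of them that precede $T_{j^\star}=\xi f(Y_{j^\star})$ is at most $\xi f(Y_{j^\star})$. This proves (5).

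By Jensen's inequality,
$$\mathbb E\ln j^\star\le\int\ln(1+f)\,dP=D(P\|\mu)+\int\ln(1+1/f)\,dP\le D(P\|\mu)+\ln2.$$
The lengths satisfy Kraft's inequality because $\sum_jj^{-1-\theta}\le1+1/\theta$. Now (6) follows. ∎

### B. Proof of Lemma 2

*Step 1: one sampling interval.* For a path $x+W_t$, let $\zeta$ be its exit time from $\Omega$, and define
$$Q_t\phi(x)=\mathbb E\Big[\phi(x+W_t)\,e^{-\int_0^t\kappa(x+W_u)du}\,\mathbf 1\{t<\zeta\}\Big].$$
By time reversal, $Q_t$ is symmetric with respect to Lebesgue measure. It therefore also propagates the densities of the process killed at rate $\kappa$ and at $\zeta$.

On $\Omega$ we have $\frac12\Delta p-\kappa p=-sp$. Apply Itô's formula up to the exit times of an increasing sequence of compact subsets exhausting $\Omega$. Since $p$ is bounded and tends to zero at $\partial\Omega$, we obtain
$$p=Q_tp+\int_0^tQ_u(sp)\,du=\int_0^\infty Q_u(sp)\,du.\tag{16}$$
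The second equality uses the boundedness of $\Omega$.

The gradient of $p$ is Lipschitz and vanishes outside $\Omega$. Hence $\int_\Omega\Delta p=0$ and $\int\kappa p=r$.

Start a path at $X^\circ\sim sp/r$, independent of $W$. Let $\tau$ be the first time at which $\int_0^t\kappa(X^\circ+W_u)du$ reaches an independent unit exponential variable. Put $Y=W_\tau$ and $Z=X^\circ+Y$.

By (16), the density of $Z$ on the event $\{\tau<\zeta\}$ is $\kappa p/r$, which has mass one. So $\tau<\zeta$ almost surely. Since $sp>0$ on $\Omega$, the same holds for almost every starting point. Also,
$$\mathbb E[\tau]=\frac1r\int p=\frac1r,\qquad\mathbb E\int_0^\tau\kappa(X^\circ+W_u)\,du=1.\tag{17}$$

*Step 2: the information in one sample.* Let $\mathbb Q$ be the law of $(t,w)$, where $t$ is exponential with rate $r$ and $w$ is an independent Wiener path stopped at $t$. Let $\mu$ be the law of $w_t$ under $\mathbb Q$. Let $P_z$ be the conditional law of $Y$ given $Z=z$.

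With respect to $dx\otimes\mathbb Q$, the triple $(X^\circ,\tau,W_{\cdot\wedge\tau})$ has density
$$\frac{s(x)p(x)}r\cdot\frac{\kappa(x+w_t)\exp\big(-\int_0^t\kappa(x+w_u)du\big)}{re^{-rt}}$$
on paths that stay in $\Omega$, and zero elsewhere.

Substitute $z=x+w_t$, which preserves $dx\otimes\mathbb Q$, and divide by the density $\kappa(z)p(z)/r$ of $Z$. At the realized values, the conditional density of $(\tau,W_{\cdot\wedge\tau})$ given $Z$, with respect to $\mathbb Q$, is
$$\frac{s(X^\circ)}r\cdot\frac{p(X^\circ)}{p(Z)}\cdot\exp\Big(r\tau-\int_0^\tau\kappa(X^\circ+W_u)\,du\Big).\tag{18}$$
By (17), the exponent has mean zero.

For $\eta>0$, integration by parts gives
$$\int(sp-\kappa p)\ln(p+\eta)=-\frac12\int\Delta p\,\ln(p+\eta)=\frac12\int\frac{|\nabla p|^2}{p+\eta}.$$
Here $\int sp\,|\ln p|<\infty$. Also $J(p)<\infty$, because $|\nabla p|^2/p$ is bounded for a nonnegative function with Lipschitz gradient. Monotone convergence as $\eta\downarrow0$ gives
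$$\mathbb E\ln p(X^\circ)-\mathbb E\ln p(Z)=\frac{J(p)}{2r}.$$
Take the expected logarithm of (18) and apply the data processing inequality:
$$\mathbb E\,D(P_Z\|\mu)\le\frac{J(p)}{2r}+\ln\frac{\bar s}r.\tag{19}$$

*Step 3: the code.* Draw $X_0\sim p$ from $S$ and set $\hat W_0=-X_0$. The encoder samples at rate $\kappa(X_t)$, using fresh exponential variables. If the error just before a sampling time is $z$, it describes a sample from $P_z$ by Lemma 1. The decoder adds that sample to its estimate. By the definition of $P_z$, this update maps the measure $\kappa p$ to the measure $sp$.

Let $\rho_t^k$ be the density of $X_t$ on the event that at most $k$ samples have been taken by time $t$ and the error has not left $\Omega$. We claim that $\rho_t^k\le p$ for all $t$ and $k$.

For $k=0$, $\rho_t^0=Q_tp\le p$. Suppose the claim holds for $k$. Then the first $k+1$ samples are taken with space-time intensity $\kappa\rho_u^k\le\kappa p$. They therefore restart the error with intensity at most $sp$. By (16),
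$$\rho_t^{k+1}\le Q_tp+\int_0^tQ_{t-u}(sp)\,du=p.$$
This proves the claim.

It follows that the expected number of samples in $[0,T]$ is at most $rT$, so sampling times do not accumulate. Every interval starts from an absolutely continuous law. By Step 1, it ends before the error leaves $\Omega$. Thus $\lim_k\rho_t^k$ has mass one and must equal $p$.

Samples are therefore taken with intensity exactly $\kappa p$, that is, $r$ times the law of $Z$. The bound on $R$ follows from (6) and (19). ∎

### C. Proof of Lemma 3

We may assume $R,d<\infty$. Define
$$A_t\phi(x)=\mathbb E\Big[\phi(x+W_t)\,e^{-\frac14\int_0^tV(x+W_u)du}\,\mathbf 1\{x+W_u\in K\text{ for all }u\le t\}\Big].$$
By the Feynman–Kac formula [21, Ch. 1], this is the Dirichlet semigroup of $-\frac12\Delta+\frac14V$ on $K$. If $V$ is unbounded, exhaust $K$ by relatively compact open sets and use monotone convergence. Hence the norm of $A_t$ on $L^2(\mathbb R^n)$ is at most $e^{-\Lambda t/4}$. Translating $K$ and $V$ together does not change this bound.

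Let $h=4/\Lambda$ and $T=mh$. Divide $[0,T]$ into the slots $[0,h],(h,2h],\dots$ The *record* $\omega$ lists, slot by slot, the bits sent and their clock readings. A slot admits at most $L$ readings, so it has at most $(2L)^j$ possible entries with $j$ bits. Let $|\omega|$ be the total number of bits. Call a slot *idle* if it is not the first and its entry is empty, and let $i(\omega)$ be the number of idle slots.

Fix the value of $S$. On each idle slot, $\omega$ determines the estimate, which is a step function $c_\omega(t)$. For each fixed $\omega$, define the following functional of $W$:
$$\Gamma_\omega=\mathbf 1\{|W_T|\le T\}\prod_{I\text{ idle}}\mathbf 1\{W_t-c_\omega(t)\in K\text{ on }I\}\,e^{-\frac14\int_IV(W_t-c_\omega(t))dt}.$$

By the Markov property,
$$\mathbb E[\Gamma_\omega]=\big\langle\gamma_h,\ B_2\cdots B_m\mathbf 1_{\{|x|\le T\}}\big\rangle_{L^2}.$$
For a slot that is not idle, $B_k$ is the heat operator, of norm at most $1$. For an idle slot, $B_k$ is a product of translates of operators $A_t$ of total duration $h$, so its norm is at most $e^{-1}$. The end points of the steps do not affect this bound, as one sees by shortening each step slightly and passing to the limit. Thus
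$$\mathbb E[\Gamma_\omega]\le C_{n,h}\,T^{n/2}e^{-i(\omega)},$$
where $C_{n,h}$ depends only on $n$ and $h$.

Put $\Xi=N_T\ln(16L)+\frac14\int_0^TV(X_t)dt$. Considering the realized record, and using (1) and $V\ge0$, gives
$$e^{-\Xi}\,\mathbf 1\{|W_T|\le T\}\le\sum_\omega(16L)^{-|\omega|}\,\Gamma_\omega.$$
The nonempty entries of one slot have total weight at most $\sum_{j\ge1}8^{-j}=1/7$. Since $e^{-1}+1/7<e^{-2/3}$,
$$\mathbb E\big[e^{-\Xi}\,\mathbf 1\{|W_T|\le T\}\big]\le\tfrac87\,C_{n,h}\,T^{n/2}e^{-2(m-1)/3}.$$
This bound does not depend on $S$, so it also holds after averaging over $S$.

Let $\pi_T=\mathbb P[|W_T|\le T]$, which tends to $1$. Since $\Xi\ge0$, Jensen's inequality bounds the left side below by $\pi_T\exp(-\mathbb E[\Xi]/\pi_T)$. Take logarithms, divide by $T$, and let $m\to\infty$:
$$\log_2(16L)\,R+\frac d4\ge\frac2{3h}=\frac\Lambda6.\qquad∎$$

### D. Proof of Lemma 4

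Fix $t_1\in[h,2h]$ and put $t_k=t_1+(k-1)h$. Let $\omega_1$ be the string sent in $[0,t_1]$. For $k\ge2$, let $\omega_k$ be the string sent in $(t_{k-1},t_k]$. Write $\omega^k=(\omega_1,\dots,\omega_k)$.

A nonnegative integer variable with mean $\nu$ has entropy at most $1+\ln(1+\nu)$. Apply this to the length of each string. With $\bar\nu=\mathbb E[N_{(m+1)h}]/m$, concavity gives
$$\frac1m\sum_{k=1}^mH(\omega_k)\le\bar\nu\ln2+1+\ln(1+\bar\nu).\tag{20}$$

On the other hand,
$$H(\omega_k)\ge\mathsf h(W_{t_k}\mid\omega^{k-1},S)-\mathsf h(W_{t_k}\mid\omega^k,S).$$
These differential entropies are finite because $H(\omega^k)<\infty$. Sum over $k$ and regroup. Since
$$\mathsf h(W_{t_{m+1}}\mid\omega^m,S)-\mathsf h(W_{t_1})\le\frac n2\ln(m+1),$$
we obtain
$$\sum_{k=1}^mH(\omega_k)+\frac n2\ln(m+1)\ge\sum_{k=1}^m\big[\mathsf h(W_{t_{k+1}}\mid\omega^k,S)-\mathsf h(W_{t_k}\mid\omega^k,S)\big].\tag{21}$$

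Let $G=W_{t_{k+1}}-W_{t_k}$, which is independent of $\mathcal F_{t_k}$. The estimate $\hat W_{t_k}$ is a function of $(\omega^k,S)$. The $k$-th bracket therefore equals
$$I(G;X_{t_k}+G\mid\omega^k,S)\ge I(G;X_{t_k}+G).$$

Any law with mean $b$ has relative entropy at least $|b|^2/(2h)$ with respect to $\gamma_h$. The score of $X_{t_k}+G$ is $-\mathbb E[G\mid X_{t_k}+G]/h$. Hence
$$I(G;X_{t_k}+G)\ge\frac1{2h}\,\mathbb E\big|\mathbb E[G\mid X_{t_k}+G]\big|^2=\frac h2\,J\big(\mathrm{law}(X_{t_k})*\gamma_h\big).$$

Combine this with (20) and (21), and average over $k$ and over $t_1$ uniform on $[h,2h]$. By the convexity of $J$,
$$\frac h2J(\rho_m*\gamma_h)\le\bar\nu\ln2+1+\ln(1+\bar\nu)+\frac{n\ln(m+1)}{2m}.$$
Finally, $\limsup_m\bar\nu\le Rh/\ln2\le2Rh$. ∎

### E. Proof of Lemma 5

*Step 1: reduction to the Wiener process.* Write $d\langle M_{\cdot\wedge\sigma}\rangle_t=\Sigma_t\,dt$, with $0\preceq\Sigma_t\preceq I$. Let $\tilde W$ be an independent Wiener process. By Lévy's characterization,
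$$W'_t=M_{t\wedge\sigma}+\int_0^t(I-\Sigma_u)^{1/2}d\tilde W_u$$
is a Wiener process, and $\mathbb E[W'_h\mid M,\sigma]=M_\sigma$. Hence $\mathbb E\phi(M_\sigma)\le\mathbb E\phi(W_h)$ for every nonnegative convex $\phi$.

Taking $\phi=\|\cdot\|^2$ proves the first claim. Convolution preserves log-concavity [19], so $u_h^{-\alpha}$ is convex. It therefore suffices to prove the second claim for $M=W$ and $\sigma=h$.

*Step 2: a supermartingale.* Put $\lambda'=\lambda/a^2$. Test the equation $-\Delta\psi_a=\lambda'\psi_a$ against $\psi_a^{\beta-1}\varphi\in H_0^1(aB)$, for $\varphi\in C_c^\infty(\mathbb R^n)$. This gives, as distributions on all of $\mathbb R^n$,
$$\Delta p=\Big(1-\frac1\beta\Big)\frac{|\nabla p|^2}p-\beta\lambda'p,$$
where the quotient is zero outside $aB$.

Convolve with $\gamma_t$ and apply the Cauchy–Schwarz inequality:
$$\Delta u_t\ge\Big(1-\frac1\beta\Big)\frac{|\nabla u_t|^2}{u_t}-\beta\lambda'u_t.$$
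Since $\partial_tu_t=\frac12\Delta u_t$ and $\frac{1+\alpha}2=1-\frac1\beta$,
$$\Big(\partial_t+\frac12\Delta\Big)u_t^{-\alpha}=\alpha u_t^{-\alpha}\Big(\frac{1+\alpha}2\,\frac{|\nabla u_t|^2}{u_t^2}-\frac{\Delta u_t}{u_t}\Big)\le\alpha\beta\lambda'u_t^{-\alpha}.$$

Inside $aB$, the function $u_t$ is smooth and positive up to $t=0$. So $e^{-\alpha\beta\lambda't}u_t(x+W_t)^{-\alpha}$ is a positive continuous local supermartingale that starts at $p(x)^{-\alpha}$. Its expectation at $t=h$ is at most $p(x)^{-\alpha}$, which is the second claim. ∎
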